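# How far graph-based regularization can go: exact rates for stationary covariance graphs and the optimality of cubic decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph total variation (GTV) estimator of Li et al. (2018) combines three penalties, two of which are built from the covariance of the features. We determine how small its error can be when the coefficient vector has $s$ nonzero entries arranged in $k$ constant blocks. To every covariance graph we attach an explicit number $R$. We construct a coefficient vector on which the squared error is at least of order $\sigma^2R/n$, simultaneously for all values of the three tuning parameters. When the covariances are stationary and decrease with the lag, we prove a matching upper bound.

For the chain graph, $R\asymp\sqrt{sk}\log(ep/s)$. The guarantee of Li et al. is therefore sharp, including its logarithm, and no reweighting of the chain improves it. Long-range edges do improve it. Within the stationary class, GTV attains the minimax rate $\sigma^2k\log(ep/k)/n$ if and only if the covariance at lag $d$ is of order $d^{-3}$.

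## 1 Introduction

Regression with correlated features becomes easier when correlated features have similar coefficients. Li et al. (2018) exploit this by turning an estimate of the covariance into a weighted graph and penalizing variation along its edges. Their guarantees are upper bounds, and for some graphs they exceed the minimax rate by a power of the sparsity. This paper asks whether the loss comes from the analysis, the tuning, or the graph.

### 1.1 Motivating example: the chain

Suppose each feature is correlated only with its two neighbors, and the $s$ nonzero coefficients form a bounded number of constant blocks. The LASSO guarantee is $s\log p/n$. Li et al. obtain $\sqrt s\log p/n$ for GTV, while the minimax rate is $\log p/n$.

We show that the factor $\sqrt s$ is unavoidable for GTV on this graph. It disappears if the chain is replaced by the covariance $(1+|i-j|)^{-3}$. A polynomial loss returns if the exponent 3 is moved in either direction.

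### 1.2 Problem formulation and estimator

We observe $y=X\beta^*+\epsilon\in\mathbb R^n$. The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$.

Side information supplies a symmetric, non-diagonal matrix $\hat\Sigma$, which we treat as fixed. Put $w_{ij}=|\hat\Sigma_{ij}|^{1/2}$. The matrix $\Gamma$ has one row $w_{ij}(e_i-\operatorname{sign}(\hat\Sigma_{ij})e_j)^\top$ for each $i<j$, and $L=\Gamma^\top\Gamma$. The GTV estimator is any minimizer $\hat\beta$ of

$$\frac1n\|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\Gamma\beta\|_1+\lambda_S\,\beta^\top L\beta. \tag{1}$$

A *tuning* is a nonzero triple $(\lambda_1,\lambda_2,\lambda_S)$ of nonnegative numbers. In the notation of Li et al., $\lambda_2=\lambda_1\lambda_{TV}$.

For integers $k\le s\le p$, let $\mathcal B(s,k)$ consist of the vectors $\sum_i b_i\mathbf 1_{I_i}$, where the $I_i\subset[p]$ are at most $k$ disjoint intervals of total length at most $s$. Block lengths and amplitudes are otherwise unrestricted. This class contains all $k$-sparse vectors, so no estimator has worst-case squared error of smaller order than $\sigma^2k\log(ep/k)/n$ when $\|\Sigma\|_{op}$ is bounded (see Raskutti et al., 2011).

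### 1.3 Contributions

- **A lower bound for every covariance graph** (Theorem 1). The graph may be signed and nonstationary. The bound covers all tunings at once, including those chosen with knowledge of $\beta^*$.
- **A matching upper bound for stationary graphs with decreasing weights** (Theorem 2). No logarithmic factor is lost, and no separation between blocks is required.
- **The best rate over all graphs of a given bandwidth** (Corollary 2).
- **A characterization of minimax optimality** by cubic decay (Corollary 3), and a way to use these weights with any covariance graph (Corollary 4).

Section 2 states the results and Section 3 concludes. Proofs are in the Appendix.

### 1.4 Prior work

The closest lower bounds concern total variation alone on the unweighted chain. Cai and Xu (2015) show that recovering all signals with $k$ jumps requires order $\sqrt{kp}$ Gaussian measurements, and that $\sqrt{kp}\log p$ suffice. Fan and Guan (2018) prove a denoising lower bound of order $\sqrt{kp}/\log^5p$ for deterministic tuning. Faster rates hold when the jumps are well separated (Guntuboyina et al., 2020; Genzel et al., 2020). Xu and Fan (2019) reach $k\log(p/k)$ measurements without separation, using a nonconvex algorithm.

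For general graphs, Li et al. (2018) and Tran et al. (2022) give regression upper bounds based on the inverse scaling factor of Hütter and Rigollet (2016). Fractional total variation has been studied as a variational model, for example by Bessas (2021). We know of no earlier determination of its statistical risk.

Oymak et al. (2015) and Kliesch et al. (2019) give noiseless lower bounds for combinations of norms. Bellec (2018) bounds the prediction error of seminorm penalties from below by a *noise barrier* and a *large signal bias*. Our construction plays the same two effects against each other, at two different block lengths.

Several tools are borrowed. We use the convex Gaussian min-max theorem of Thrampoulidis et al. (2014), which Miolane and Montanari (2021) applied uniformly in the LASSO parameter. Haar expansions for total variation appear in Cai and Xu (2015). Interpolating signs between jumps is an idea from the analysis of the fused LASSO (Dalalyan et al., 2017; Guntuboyina et al., 2020). The concave majorant in Appendix F is a standard device of interpolation theory (Brudnyi and Krugljak, 1991).

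## 2 Assumptions and Main Results

**Assumption 1.** $\lambda_{\max}(\Sigma)\le c_u$.

**Assumption 2.** $\mathbf 1_I^\top\Sigma\mathbf 1_I\ge c_0|I|$ for every interval $I\subset[p]$, where $c_0>0$.

*Remark.* Assumption 2 is used only for the lower bound. It holds if $\lambda_{\min}(\Sigma)\ge c_0$. It also holds if $\Sigma$ has nonnegative entries and diagonal at least $c_0$, so singular designs are allowed.

**Assumption 3.** For $i\ne j$ we have $\hat\Sigma_{ij}=w_{|i-j|}^2$, where $w_1\ge w_2\ge\dots\ge w_{p-1}\ge0$.

**Definition 1 (Block profile).** For $i<j$, let $d_{ij}=j-i$ if $\hat\Sigma_{ij}\ge0$, and $d_{ij}=\infty$ otherwise. Define

$$\phi(\ell)=\frac1p\sum_{i<j}w_{ij}\min(d_{ij},\ell),\qquad \psi(\ell)=\frac{\phi(\ell)^2}{\ell},\qquad \psi^*=\max_{1\le\ell\le s/k}\psi(\ell).$$

Here and below $\ell$ is an integer. Up to a factor 2, $\phi(\ell)$ is the average graph total variation of an interval of length $\ell$.

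**Definition 2 (Effective dimension).**

$$N_\ell=\min\Big\{\frac s\ell,\ \frac{k\psi^*}{\psi(\ell)}\Big\},\qquad R=\max_{1\le\ell\le s/k}N_\ell\log\frac{ep}{\ell N_\ell}.$$

The map $x\mapsto x\log(ep/(\ell x))$ is increasing and concave on $(0,p/\ell]$. Hence

$$k\log(ep/k)\le R\le s\log(ep/s).$$

Rescaling $\phi$ does not change $R$, and perturbing $\phi$ by bounded factors changes $R$ by a bounded factor.

Under Assumption 3 we replace $\phi$ by the simpler profile

$$\phi(\ell)=\sum_{d<p}w_d\min(d,\ell). \tag{2}$$

Definition 1 differs from (2) by a factor $1-d/p$ in each term, and lies between one third of (2) and (2). By linearity it suffices to check this for $w_d=\mathbf 1\{d\le D\}$. In that case the mean of $d$ under the weights $\min(d,\ell)$ is at most $(2D+1)/3\le2p/3$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and $6\le k\le s\le p$. For every $\hat\Sigma$ there is $\beta^\circ\in\mathcal B(s,k)$, with entries in $\{0,1,2,3\}$, with the following property. Let $\alpha>0$ and $\beta^*=\alpha\beta^\circ$. With probability at least $1-Cp^2e^{-cR}$, every minimizer of (1), for every tuning, satisfies*

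$$\|\hat\beta-\beta^*\|_2^2\ge c\min\Big\{\alpha^2,\ \frac{\sigma^2R}{n}\Big\}.$$

*If $n\le cR$, the right side can be replaced by $c\alpha^2$, even when $\sigma=0$. The constants depend only on $c_u$ and $c_0$.*

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and $1\le k\le s\le p$. Choose $\lambda_1>0$ and $\lambda_2$ with*

$$\lambda_1\ge C\sigma\sqrt{\frac{c_uR}{ns}},\qquad \lambda_2=\lambda_1\sqrt{\frac{s}{k\psi^*}}.$$

*Suppose $\kappa=\lambda_{\min}(\Sigma+\lambda_SL)>0$ and $n\ge CR\max(1,c_u/\kappa)$. With probability at least $1-Ce^{-R}$,*

$$\|\hat\beta-\beta^*\|_2^2\le C'\,\frac{\lambda_1^2s}{\kappa^2}$$

*simultaneously for all $\beta^*\in\mathcal B(s,k)$ that satisfy*

$$8\lambda_S\|L\beta^*\|_\infty\le\lambda_1\quad\text{or}\quad\lambda_S\|L\beta^*\|_2\le\lambda_1\sqrt s. \tag{3}$$

*The constants are absolute. The result remains true if $L$ is replaced by any positive semidefinite matrix.*

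*Remark.* The smallest allowed $\lambda_1$ gives the rate $c_u\sigma^2R/(n\kappa^2)$. The first condition in (3) is the alignment condition of Li et al. Their Lemma 1 bounds $\kappa$ from below when $\Sigma$ is singular.

**Corollary 1.** *Suppose Assumption 3 holds and the eigenvalues of $\Sigma$ lie in $[c_0,c_u]$. Let $6\le k\le s\le p$, $p\ge C$, $n\ge CR$ and $\sigma>0$. Then*

$$\inf_{\text{tuning rules}}\ \sup_{\beta^*\in\mathcal B(s,k)}\operatorname{median}\|\hat\beta-\beta^*\|_2^2\asymp\frac{\sigma^2R}{n}.$$

*The infimum is over all data-dependent rules, and the constants depend only on $c_0$ and $c_u$.*

### 2.1 Discussion of main results

**Role of the profile.** The quantity $\sqrt{\psi(\ell)}$ measures the total variation of a block of length $\ell$ and unit norm. The most expensive block length determines how large $\lambda_2$ can be before the signal is shrunk too much. Noise then enters at a cheaper length $\ell$. There GTV behaves like a LASSO with $N_\ell$ active variables among $p/\ell$.

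**Role of $\lambda_1$.** The sparsity penalty suppresses noise at long block lengths. It is responsible for the term $s/\ell$ in $N_\ell$.

**Role of $\lambda_S$.** The Laplacian penalty can repair a small eigenvalue. By Theorem 1 it cannot lower the worst-case rate below $\sigma^2R/n$.

### 2.2 Specific covariance graph structures

#### 2.2.1 Chain and banded graphs

For the chain, $\psi(\ell)\propto1/\ell$ and $N_\ell=\min(s/\ell,k\ell)$. Thus

$$R\asymp\sqrt{sk}\,\log(ep/s).$$

Take $k=6$ and $C\le s\le p^{0.9}$. Theorem 1 then shows that the bound $\sqrt s\log p/n$ in Section 2.2.2 of Li et al. cannot be improved by more than a constant. Changing the weights or signs of the edges does not help.

**Corollary 2.** *Suppose $\hat\Sigma_{ij}\le0$ whenever $|i-j|>B$, where $B\ge1$ is an integer. Then*

$$R\ge c\Big\{k\log\frac{ep}k+\sqrt{\frac{sk}B}\,\log\frac{ep}s\Big\}.$$

*The off-diagonal entries $\hat\Sigma_{ij}=|i-j|^{-3}\mathbf 1\{|i-j|\le B\}$ attain this order.*

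*Remark.* When $s=p$, one may take $S=[p]$ in Lemma 3 below, and the $\ell_1$ penalty is not needed. Together with (6), this shows that total variation minimization on the chain recovers all signals with fewer than $k$ jumps from $C\sqrt{kp}$ standard Gaussian measurements. This removes the logarithmic gap in Cai and Xu (2015).

#### 2.2.2 Power-law covariance graphs

Let $\hat\Sigma_{ij}=\Sigma_{ij}=(1+|i-j|)^{-\gamma}$ with $\gamma>1$. Corollary 1 applies. The entries are summable, and writing this convex sequence as a mixture of Fejér kernels gives $\lambda_{\min}(\Sigma)\ge1-2^{1-\gamma}+3^{-\gamma}>0$. The rates are as follows, with constants depending on $\gamma$.

| Decay | Order of $R$ |
|---|---|
| $1<\gamma<2$ | $s\log(ep/s)$ |
| $2<\gamma<3$ | $k(s/k)^{3-\gamma}\log(ep/k)$ |
| $\gamma=3$ | $k\log(ep/k)$ |
| $3<\gamma<4$ | $k(s/k)^{(\gamma-3)/(\gamma-2)}\log(ep/s)$ |
| $\gamma=4$ | $\sqrt{sk}\,\log(ep/s)/\log(es/k)$ |
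| $\gamma>4$ | $\sqrt{sk}\,\log(ep/s)$ |

Slow decay gives no gain over the LASSO, and fast decay gives no gain over the chain. The optimal case is unique among all decreasing sequences.

**Corollary 3.** *Let $\hat\Sigma_{ij}=r_{|i-j|}$ for a fixed sequence $r_1\ge r_2\ge\dots\ge0$ with $r_1>0$. Then*

$$\sup_{6\le k\le s\le p}\frac{R}{k\log(ep/k)}<\infty\quad\Longleftrightarrow\quad r_d\asymp d^{-3}.$$

#### 2.2.3 Arbitrary covariance graphs

Given any $\hat\Sigma$, choose a spanning forest of its graph. Flip the signs of features so that all forest edges are positive. Number the features in depth-first order, one component after another, as in Padilla et al. (2018). In these coordinates replace $\|\Gamma\beta\|_1$ in (1) by

$$\sum_{i<j}|i-j|^{-3/2}|\beta_i-\beta_j|,$$

and keep the original Laplacian penalty.

**Corollary 4.** *Suppose $\beta^*$ is nonzero on $K_1$ components, $2\|\Gamma\beta^*\|_0+K_1\le k\le s\le p$, and $\|\beta^*\|_0\le s$. Under Assumption 1, the modified estimator satisfies Theorem 2 with $R\asymp k\log(ep/k)$.*

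The resulting rate involves neither the sizes of the components nor their spectral gaps.

## 3 Conclusion

For stationary decreasing covariances and well-conditioned designs, the worst-case error of optimally tuned GTV is determined up to constants by one profile of the graph. The loss on the chain comes from the graph, and cubic decay is exactly what removes it.

Two limits should be noted. For nonstationary graphs we prove only the lower bound. For singular designs both theorems apply, but we do not claim that they match on the subclass defined by (3).

## Appendix A. Proof of Theorem 1

For a compact set $K$, write

$$\omega(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle\quad\text{with } g\sim\mathcal N(0,\Sigma),\qquad \Phi(K)=\min_{\Delta\in K}\|\epsilon-X\Delta\|_2 .$$

Denote the three penalties by $F_1(\beta)=\|\beta\|_1$, $F_2(\beta)=\|\Gamma\beta\|_1$ and $F_3(\beta)=\|\Gamma\beta\|_2^2$. Let $\bar L=\max_jL_{jj}$. Gershgorin's theorem gives $\|L\|_{op}\le2\bar L$. All balls are Euclidean and centered at zero.

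The first lemma gives a wide set of directions along which all three penalties decrease.

**Lemma 1.** *There are $\beta^\circ\in\mathcal B(s,k)\cap\{0,1,2,3\}^p$ and a compact convex set $V$ in the ball of radius 4, with $\omega(V)\ge W:=c_1\sqrt R$, such that the following holds. If $0<t\le\alpha/50$, $\|\Delta\|_2\le t$ and $v\in V$, then*

$$F_i(\alpha\beta^\circ+\Delta+tv)\le F_i(\alpha\beta^\circ+\Delta)-\eta_i\qquad(i=1,2,3),$$

*where $\eta_1=t\sqrt s/2$, $\eta_2=t\sqrt{k\psi^*}/16$ and $\eta_3=t\alpha\bar L$.*

The second lemma shows that the best residual over a small convex set is governed by its width.

**Lemma 2.** *Let $\delta=1/(80\sqrt{c_u})$. Fix $\epsilon$ and $t>0$, and suppose that $\sqrt n\le\delta W$ or $t\le\delta W\|\epsilon\|_2/(10n\sqrt{c_u})$. For each nonempty compact convex $K$ in the ball of radius $5t$, with probability at least $1-Ce^{-cR}$,*

$$\big(\|\epsilon\|_2-\omega(K)-tW/4\big)_+\le\Phi(K)\le\big(\|\epsilon\|_2-\omega(K)+tW/4\big)_+ .$$

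If $\sqrt n\le\delta W$, put $t=\alpha/50$. Otherwise we may assume $\sigma>0$, and we put

$$t=\min\{\alpha/50,\ \delta W\sigma/(20\sqrt{c_un})\}.$$

In the second case $\|\epsilon\|_2\ge\sigma\sqrt n/2$ except with probability $e^{-cn}\le e^{-c'R}$. So Lemma 2 applies conditionally on $\epsilon$. It suffices to show that no minimizer lies within distance $t$ of $\beta^*$.

For $\|\Delta\|_2\le t$, the three differences $|F_i(\beta^*+\Delta)-F_i(\beta^*)|$ are at most

$$t\sqrt p=2\sqrt{p/s}\,\eta_1,\qquad 2tp\,\phi(1)\le32p\,\eta_2,\qquad 2\bar L(6\alpha t\sqrt s+t^2)\le13\sqrt s\,\eta_3 .$$

Rounding each $F_i(\beta^*+\Delta)$ up to a multiple $f_i$ of $\eta_i$ therefore produces at most $Cp^2$ triples $f$. For each of them define the deterministic convex set

$$K_f=\{\Delta:\|\Delta\|_2\le t,\ F_i(\beta^*+\Delta)\le f_i\text{ for }i=1,2,3\}.$$

Width is additive under Minkowski sums, so $\omega(K_f+tV)\ge\omega(K_f)+tW$. Apply Lemma 2 to $K_f$ and to $K_f+tV$, and take a union bound. With probability at least $1-Cp^2e^{-cR}$,

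$$\Phi(K_f+tV)\le\Phi(K_f)\quad\text{for every }f. \tag{4}$$

Suppose that on this event some minimizer $\hat\beta$ satisfies $\|\hat\beta-\beta^*\|_2\le t$. Let $f$ be its rounded triple, so that $\hat\beta-\beta^*\in K_f$. By (4), some $\beta'\in\beta^*+K_f+tV$ has $\|y-X\beta'\|_2\le\|y-X\hat\beta\|_2$. By Lemma 1,

$$F_i(\beta')\le f_i-\eta_i<F_i(\hat\beta)\qquad(i=1,2,3).$$

So $\beta'$ has a strictly smaller objective for every tuning, which is a contradiction. ∎

## Appendix B. Proof of Theorem 2

Put $\Lambda=R/k$ and $a=\sqrt{R/s}$. Rescale the weights in the total variation term, adjusting $\lambda_2$, so that $\psi^*=\Lambda$. Write $\mathrm{TV}(\beta)=\sum_{i<j}w_{j-i}|\beta_i-\beta_j|$. The two nonsmooth penalties become $\lambda(a\|\beta\|_1+\mathrm{TV}(\beta))$, where $\lambda=\lambda_1/a\ge C\sigma\sqrt{c_u/n}$.

The main step is the following deterministic statement.

**Lemma 3.** *Fix at most $k$ disjoint intervals $I_i$, with union $S$ of size at most $s$. There are an orthonormal basis $(\varphi_\nu)$ of $\mathbb R^p$ and thresholds $\tau_\nu\ge0$ with $\sum_\nu e^{-2\tau_\nu^2}\le CR$ such that, for all $\beta=\sum b_i\mathbf 1_{I_i}$ and all $h$,*

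$$\mathrm{TV}(\beta+h)-\mathrm{TV}(\beta)+\frac a2\|h_{S^c}\|_1\ge c\|h\|_\tau-C\sqrt R\,\|h\|_2 .$$

*Here $\|h\|_\tau=\sum_\nu\tau_\nu|\langle\varphi_\nu,h\rangle|$.*

Define the norm $\mathcal M(h)=\|h\|_\tau+\sqrt R\|h\|_2$, and let $T$ be its unit ball. For $g\sim\mathcal N(0,\Sigma)$,

$$\langle g,h\rangle\le2\sqrt{c_u}\|h\|_\tau+\|h\|_2\Big(\sum_\nu\big(|\langle g,\varphi_\nu\rangle|-2\sqrt{c_u}\,\tau_\nu\big)_+^2\Big)^{1/2}.$$

A standard normal $Z$ satisfies $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. Hence $\omega(T)\le C\sqrt{c_u}$. Also, $\Sigma^{1/2}T$ has radius at most $\sqrt{c_u/R}$.

Given $\epsilon$, the vector $X^\top\epsilon$ has law $\mathcal N(0,\|\epsilon\|_2^2\Sigma)$. Gaussian concentration gives, with probability at least $1-e^{-3R}$,

$$|\epsilon^\top Xh|\le C\sqrt{c_u}\,\|\epsilon\|_2\,\mathcal M(h)\quad\text{for all }h. \tag{5}$$

The matrix deviation inequality (Liaw et al., 2017) states that, for symmetric $T$ and with probability at least $1-2e^{-x^2}$,

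$$\sup_{h\in T}\big|\|Xh\|_2-\sqrt n\|\Sigma^{1/2}h\|_2\big|\le C\big(\omega(T)+x\sup_{h\in T}\|\Sigma^{1/2}h\|_2\big).$$

Taking $x^2=3R$ yields

$$\|Xh\|_2\ge\sqrt n\,\|\Sigma^{1/2}h\|_2-C\sqrt{c_u}\,\mathcal M(h)\quad\text{for all }h. \tag{6}$$

There are at most $(ep/k)^{2k}\le e^{2R}$ systems of intervals. So with probability at least $1-Ce^{-R}$, both (5) and (6) hold for every system, and $\|\epsilon\|_2\le3\sigma\sqrt n$.

Let $\Delta=\hat\beta-\beta^*$. Comparing the objective at $\hat\beta$ and at $\beta^*$ gives

$$\frac{\|X\Delta\|_2^2}n+\lambda_S\Delta^\top L\Delta\le\frac2n\epsilon^\top X\Delta-2\lambda_S\langle L\beta^*,\Delta\rangle-\lambda\big[a\|\hat\beta\|_1-a\|\beta^*\|_1+\mathrm{TV}(\hat\beta)-\mathrm{TV}(\beta^*)\big].$$

Since $a\|\Delta_S\|_1\le\sqrt R\|\Delta\|_2$, we have

$$a\|\hat\beta\|_1-a\|\beta^*\|_1\ge a\|\Delta_{S^c}\|_1-\sqrt R\|\Delta\|_2 .$$

Either condition in (3) implies

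$$2\lambda_S|\langle L\beta^*,\Delta\rangle|\le\tfrac14\lambda a\|\Delta_{S^c}\|_1+2\lambda\sqrt R\|\Delta\|_2 .$$

Now apply Lemma 3 and (5). If the constant in the choice of $\lambda_1$ is large enough,

$$\frac{\|X\Delta\|_2^2}n+\lambda_S\Delta^\top L\Delta+\frac c2\lambda\|\Delta\|_\tau\le C\lambda\sqrt R\,\|\Delta\|_2 . \tag{7}$$

In particular $\mathcal M(\Delta)\le C\sqrt R\|\Delta\|_2$. By (6), the first two terms of (7) sum to at least

$$(\kappa/2-Cc_uR/n)\|\Delta\|_2^2\ge\kappa\|\Delta\|_2^2/4 .$$

Hence $\|\Delta\|_2\le C\lambda\sqrt R/\kappa=C\lambda_1\sqrt s/\kappa$. ∎

## Appendix C. Proof of Lemma 1

For any length $\ell$, the $\ell$ shifts of the grid $\ell\mathbb Z$ give $\ell$ tilings of $[p]$ by intervals. Counting the contribution of each edge shows that

$$\text{the average over these tilings of }\sum_{\text{tiles }Q}\|\Gamma\mathbf 1_Q\|_1\text{ equals }2p\,\phi(\ell)/\ell. \tag{8}$$

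**The signal.** Let $m\le s/k$ attain $\psi^*$. Choose a tiling of width $m$ whose sum in (8) is at least the average. It has $q$ tiles, with $k\le q\le2p/m$, so the sum is at least $q\phi(m)$.

Put $k'=\lfloor k/2\rfloor-2$, so that $k/7\le k'\le q/2$. Let $A$ be the union of $k'$ tiles drawn uniformly without replacement. A positive edge between two different tiles is cut with probability at least $k'/q$. For a negative edge, $\mathbb E(\mathbf 1_A(i)+\mathbf 1_A(j))=2k'/q$. Each edge of either kind contributes $2w_{ij}$ to the sum in (8). Hence some choice of $A$ has

$$\|\Gamma\mathbf 1_A\|_1\ge k'\phi(m)/2 .$$

Let $S_1=\{j_0\}$, where $L_{j_0j_0}=\bar L$. Let $S_2=A\cup S_1$, so that $|S_2|\le2k'm\le s$. Form $S_3$ by adding an initial segment of $[p]$ to $S_2$ until $|S_3|=s$. Define

$$\beta^\circ=\sum_{i=1}^3\mathbf 1_{S_i},\qquad z=\sum_{i=1}^3\frac{\mathbf 1_{S_i}}{\sqrt{|S_i|}} .$$

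The vector $\beta^\circ$ changes value at most $2k'+3<k$ times, so it belongs to $\mathcal B(s,k)$. Also $\|z\|_2\le3$ and $\|z\|_1\ge\sqrt s$.

Because the sets are nested, on each edge $e$ the three numbers $(\Gamma\mathbf 1_{S_i})_e$ are all nonnegative or all nonpositive. Consequently

$$\|\Gamma z\|_1\ge\frac{\|\Gamma\mathbf 1_{S_1}\|_1+\|\Gamma\mathbf 1_{S_2}\|_1}{\sqrt{2k'm}}\ge\frac{\|\Gamma\mathbf 1_A\|_1}{\sqrt{2k'm}}\ge\frac{\sqrt{k\psi^*}}8,\qquad \langle L\beta^\circ,z\rangle\ge\|\Gamma\mathbf 1_{S_1}\|_2^2=\bar L .$$

Let $\beta=\alpha\beta^\circ+\Delta$. On every edge, $(\Gamma z)_e$ has the sign of $(\Gamma\beta^\circ)_e$ and no larger modulus. Where $(\Gamma\beta^\circ)_e\ne0$, we have $|(\Gamma\Delta)_e|\le2t|(\Gamma\beta^\circ)_e|$. Since $\alpha\ge3t$, subtracting $t\Gamma z$ from $\Gamma\beta$ reverses no sign. The same reasoning applies to the coordinates. Therefore

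$$F_1(\beta-tz)\le F_1(\beta)-t\sqrt s,\qquad F_2(\beta-tz)\le F_2(\beta)-t\sqrt{k\psi^*}/8 . \tag{9}$$

**The noise directions.** Let $\ell$ attain $R$, and write $N=N_\ell$. Choose a tiling of width $\ell$ whose sum in (8) is at most the average. It has at least $p/(2\ell)$ tiles of full length. By Markov's inequality, $M\ge p/(4\ell)$ of them satisfy $\|\Gamma\mathbf 1_Q\|_1\le8\phi(\ell)$. Summing over these $M$ tiles, define

$$V_0=\Big\{\frac1{128\sqrt\ell}\sum_Qb_Q\mathbf 1_Q:\ \|b\|_1\le\sqrt N,\ \|b\|_2\le1\Big\},\qquad V=\{v_0-z:\ v_0\in V_0,\ \langle L\beta^\circ,v_0\rangle\le0\}.$$

By the definition of $N$, every $v_0\in V_0$ has $\|v_0\|_1\le\sqrt s/2$ and $\|\Gamma v_0\|_1\le\sqrt{k\psi^*}/16$. With (9), this proves the claims for $F_1$ and $F_2$. For $v\in V$ we have $\|v\|_2\le4$, and

$$F_3(\beta+tv)-F_3(\beta)=2t\alpha\langle L\beta^\circ,v\rangle+2t\langle L\Delta,v\rangle+t^2v^\top Lv\le-2t\alpha\bar L+48t^2\bar L\le-\eta_3 .$$

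**The width.** Translation does not change width, and $V_0$ is symmetric. Hence $\omega(V)\ge\omega(V_0)/2$.

We use the restricted invertibility theorem of Bourgain and Tzafriri (1987). It states that if $M$ unit vectors have a Gram matrix of norm at most $K$, then at least $\max(1,cM/K)$ of them have a Gram matrix $\succeq cI$, with $c$ absolute.

Apply it to the normalized vectors $\Sigma^{1/2}\mathbf 1_Q$, with $K=c_u/c_0$. We obtain $M'\ge cM$ tiles for which the variables $\langle g,\mathbf 1_Q\rangle/\sqrt\ell$ have covariance $\succeq cI$. By Jensen's inequality, we may replace them by independent normals of variance $c$ when bounding $\omega(V_0)$ from below.

Put $N'=\min(\lfloor N\rfloor,M')$. Since $N\le4M$, we have $N'\ge cN$. Form $N'$ disjoint groups of $\lfloor M'/N'\rfloor$ tiles. In each group put $b_Q=\pm1/\sqrt{N'}$ on the variable of largest modulus. This gives

$$\omega(V_0)\ge c\sqrt{N'\log(eM'/N')}\ge c'\sqrt R ,$$

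because $M'/N'\ge\max\{1,cp/(\ell N)\}$. ∎

## Appendix D. Proof of Lemma 2

We use Theorem II.1 of Thrampoulidis et al. (2014) in the following form. Let $G$, $g_1$, $g_2$ have independent standard normal entries. Let $x$ and $u$ range over compact convex sets, and let $f$ be continuous and convex-concave. For every closed interval $\mathcal I$,

$$\mathbb P\Big(\min_x\max_u\{u^\top Gx+f(x,u)\}\notin\mathcal I\Big)\le2\,\mathbb P\Big(\min_x\max_u\{\|x\|_2\,g_1^\top u+\|u\|_2\,g_2^\top x+f(x,u)\}\notin\mathcal I\Big).$$

Take $x\in\Sigma^{1/2}K$, $\|u\|_2\le1$ and $f=u^\top\epsilon$. The first min-max has the law of $\Phi(K)$. The second has the law of

$$\min_{\Delta\in K}\Big(\big\|\epsilon+\|\Sigma^{1/2}\Delta\|_2\,g_1\big\|_2-\langle g,\Delta\rangle\Big)_+,\qquad g\sim\mathcal N(0,\Sigma). \tag{10}$$

On $K$ we have $\|\Sigma^{1/2}\Delta\|_2\le r_0:=5t\sqrt{c_u}$, and $2r_0\delta W=tW/8$. By Gaussian concentration, each of the following holds with probability at least $1-2e^{-\delta^2W^2/2}$:

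$$\Big|\sup_K\langle g,\Delta\rangle-\omega(K)\Big|\le tW/8,\qquad\|g_1\|_2\le\sqrt n+\delta W,\qquad|\langle\epsilon,g_1\rangle|\le\delta W\|\epsilon\|_2 .$$

We claim that then $\big|\|\epsilon+rg_1\|_2-\|\epsilon\|_2\big|\le tW/8$ for $0\le r\le r_0$. If $\sqrt n\le\delta W$, this is the triangle inequality. Otherwise $\|g_1\|_2\le2\sqrt n$, and the claim follows from the condition on $t$ and

$$0\le\|\epsilon+rg_1\|_2-\|\epsilon\|_2-\frac{r\langle\epsilon,g_1\rangle}{\|\epsilon\|_2}\le\frac{r^2\|g_1\|_2^2}{2\|\epsilon\|_2}.$$

So (10) lies in the stated interval, and the comparison theorem finishes the proof. ∎

## Appendix E. Proof of Lemma 3

We keep the normalization of Appendix B and set $w_d=0$ for $d\ge p$. For $1\le\ell\le s/k$,

$$\psi(\ell)\le\Lambda,\qquad\sum_{d>\ell}w_d\le\sqrt{\Lambda/\ell},\qquad\max\{a^2\ell,\psi(\ell)\}\ge\log\frac{ep}{R\ell}. \tag{11}$$

The second inequality follows from the first and (2). The third holds because its left side equals $R/N_\ell$, and $N_\ell\le R$.

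Let $m$ be the largest power of two not exceeding $s/k$. For weights $u=(u_d)$ and an interval $J$, write

$$\phi_u(\ell)=\sum_du_d\min(d,\ell),\qquad\mathrm{TV}_{u,J}(h)=\sum_{i<j\text{ in }J}u_{j-i}|h_i-h_j| .$$

We need two auxiliary lemmas. The first turns a lower bound on the profile into control of Haar coefficients.

**Lemma 4.** *Let $J$ be an interval whose length $x$ is a power of two. Let $u_1\ge\dots\ge u_x\ge0$, $b\ge0$ and $H>0$. Suppose that*

$$\phi_u(\ell)+b\ell\ge\tfrac1{22}\sqrt{\ell\log(eH/\ell)}\quad\text{for }1\le\ell\le\min(H,x). \tag{12}$$

*Then the orthonormal Haar wavelets $\varphi_Q$ on $J$ admit thresholds $\tau_Q\ge0$ with $\sum_Qe^{-2\tau_Q^2}\le3x/H$ such that, for all $h$,*

$$\sum_Q\tau_Q|\langle\varphi_Q,h\rangle|\le C\big(\mathrm{TV}_{u,J}(h)+b\|h_J\|_1\big).$$

The second selects the edges to be used near a jump of $\beta$.

**Lemma 5.** *For $1\le j\le\log_2m$, put $x=2^{-j}m$ and $\rho_j=1+34\Lambda j^{-3/2}$. There are nonincreasing weights $0\le u_d\le w_d$, $d\le x$, that satisfy $\sum_ddu_d\le\sqrt{x\rho_j}$ and (12) with $b=0$ and $H=x/\rho_j$.*

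Since $\Lambda\ge\log(ep/k)\ge\log m$, we have $\sum_j\rho_j\le C\Lambda$.

**Step 1: a partition.** Cut $[p]$ into consecutive tiles of length $m$. Call a tile *bad* if it meets $S$, is adjacent to a tile that meets $S$, or is an incomplete last tile. Call the other tiles *good*. At most $s/m+2k\le4k$ tiles meet $S$, so at most $13k$ are bad.

Cut the bad tiles at the endpoints of the $I_i$. This gives at most $15k$ *pieces*, each of length at most $m$, and $\beta$ is constant on each.

For an interval $J$, let $5J$ be its extension by $2|J|$ points on each side. The *cells* of a piece $I$ are the maximal dyadic intervals $J$ with $5J\subset I$. They are disjoint and cover all but at most four points of $I$. By maximality, a cell $J$ lies within $5|J|$ of an end of $I$. So each piece has at most ten cells of each length. Give a cell $J$ of length $2^{-j}m$ the weights $u^J$ of Lemma 5, and put $\rho_J=\rho_j$.

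**Step 2: the basis.** Use the Haar basis, including the normalized constant, on each good tile and each cell. Use coordinate vectors at the remaining points.

On a good tile take $u=(w_d)_{d\le m}$. By (11), $\sum_{d>m}w_d\le\sqrt2a$, so

$$\phi_u(\ell)+a\ell\ge\max\{\phi(\ell),a\ell\}/\sqrt2 .$$

Thus Lemma 4 applies with $b=a$ and $H=p/R$. Give the constant vector of the tile the threshold $\sqrt{\Lambda/2}\le a\sqrt m$. Its contribution to $\|h\|_\tau$ is at most $a\|h_J\|_1$. In total, the good tiles contribute at most $3R+pe^{-\Lambda}\le4R$ to $\sum e^{-2\tau_\nu^2}$.

On a cell, apply Lemma 4 with the weights of Lemma 5. Give threshold zero to the constant vectors of the cells and to the remaining coordinates. Each piece contributes at most $4+10\sum_j(3\rho_j+1)\le C\Lambda$.

Hence $\sum e^{-2\tau_\nu^2}\le CR$, and

$$c\|h\|_\tau\le\mathcal E(h)+\frac a2\|h_{S^c}\|_1,\qquad\mathcal E(h):=\sum_{\text{good }J}\mathrm{TV}_{w,J}(h)+\sum_{\text{cells }J}\mathrm{TV}_{u^J,J}(h).$$

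It remains to find $\zeta$ with $\|\zeta\|_2^2\le CR$ and

$$\mathrm{TV}(\beta+h)-\mathrm{TV}(\beta)\ge\mathcal E(h)+\langle\zeta,h\rangle . \tag{13}$$

**Step 3: a subgradient.** We assign a number $q_d(i)\in[-1,1]$ to each pair $(i,i+d)$. It is zero if an endpoint lies outside $[p]$. For any other pair that is not inside a single piece, put $q_d(i)=\operatorname{sign}(\beta_{i+d}-\beta_i)$, with $\operatorname{sign}0=0$.

Within a piece $I$, each residue class modulo $d$ is a progression with at least $\max(1,\lfloor|I|/d\rfloor)$ points. The values on its entering and leaving pairs are already defined. Interpolate linearly between them. Then

$$|q_d(i)-q_d(i-d)|\le4\min(d,|I|)/|I|\qquad(i\in I). \tag{14}$$

Next we reserve part of each weight for the cells. Put

$$v_d(i)=\max_{\text{cells }J}\ u^J_d\Big(1-\frac{\operatorname{dist}(i,J)}{|J|}\Big)_+,$$

where $u_d^J=0$ for $d>|J|$. Then $0\le v_d(i)\le w_d$, and $v_d(i)\ge u_d^J$ for $i\in J$. If $v_d(i)>0$, the pair $(i,i+d)$ lies in some $5J$, and hence inside one piece. Moreover,

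$$\sum_d|v_d(i)-v_d(i-d)|\le\sum_J\frac{\sum_ddu_d^J}{|J|}\mathbf 1_{5J}(i)\le\sum_J\sqrt{\frac{\rho_J}{|J|}}\,\mathbf 1_{5J}(i). \tag{15}$$

When $\beta$ is replaced by $\beta+h$, the term of $\mathrm{TV}$ for the edge $(i,i+d)$ increases by at least

$$v_d(i)\,|h_{i+d}-h_i|+(w_d-v_d(i))\,q_d(i)\,(h_{i+d}-h_i).$$

For an edge inside a good tile, the increase is exactly $w_d|h_{i+d}-h_i|$, and $q_d(i)=0$. Summing over all edges gives (13) with

$$\zeta_i=\sum_d\big[(w_d-v_d(i-d))\,q_d(i-d)-(w_d-v_d(i))\,q_d(i)\big].$$

**Step 4: the norm of $\zeta$.** For $i$ in a piece $I$, (14) and (15) give

$$|\zeta_i|\le\frac{4\phi(|I|)}{|I|}+\sum_{J\subset I}\sqrt{\frac{\rho_J}{|J|}}\,\mathbf 1_{5J}(i).$$

The first term has squared norm $16\psi(|I|)\le16\Lambda$ on $I$. The squared norm of the second is at most

$$5\sum_{J,J'\subset I}\sqrt{\rho_J\rho_{J'}}\,\sqrt{\frac{\min(|J|,|J'|)}{\max(|J|,|J'|)}}\le C\sum_{J\subset I}\rho_J\le C\Lambda .$$

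Here we used $2\sqrt{\rho_J\rho_{J'}}\le\rho_J+\rho_{J'}$ and the bound of ten cells of each length. All pieces together contribute at most $Ck\Lambda=CR$.

A point $i$ of a good tile is at distance more than $m$ from $S$, and only edges joining $i$ to $S$ contribute to $\zeta_i$. Therefore

$$|\zeta_i|\le\sum_{j\in S,\ |i-j|>m}w_{|i-j|}.$$

By Young's convolution inequality, the norm of $\zeta$ on the good tiles is at most $2\sqrt s\sum_{d>m}w_d\le\sqrt{8R}$. ∎

## Appendix F. Proof of Lemma 4

For a wavelet whose support has length $\ell$, set $\tau_Q=\sqrt{\log(eH/\ell)}$ if $\ell\le H$, and $\tau_Q=0$ otherwise. There are $x/\ell$ such wavelets. Summing two geometric series gives $\sum e^{-2\tau_Q^2}\le3x/H$. If $H<1$ nothing more is needed, so assume $H\ge1$.

Define

$$M(d)=\sum_{i,\,i+d\in J}|h_{i+d}-h_i|,\qquad M^*(D)=\max_{0\le d\le D}M(d).$$

Both functions are subadditive and bounded by $2\|h_J\|_1$.

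Let $d\le D\le x$. A pair $(i,i+d)$ in $J$ is contained in a subinterval of $J$ with $\min(D+1,x)\ge D$ points. Apply the triangle inequality through each of those points, and then sum over $i$. This gives $DM(d)\le4\sum_{r\le D}M(r)$. Hence $\sum_{d\le D}M^*(d)\le4\sum_{d\le D}M(d)$. Since $u$ is nonincreasing, summation by parts yields

$$\sum_du_dM^*(d)\le4\,\mathrm{TV}_{u,J}(h).$$

Let $\bar M$ be the least concave majorant of $M^*$ on $\{0,\dots,x\}$. Subadditivity gives $M^*(r)\le(1+r/d)M^*(d)$, so $\bar M(d)\le2M^*(d)$. The function $\bar M$ is concave, nondecreasing and zero at zero. It can therefore be written as $\bar M(d)=\sum_{r=1}^x\pi_r\min(d,r)$ with $\pi_r\ge0$. It follows that

$$\sum_r\pi_r\big(\phi_u(r)+br\big)=\sum_du_d\bar M(d)+b\bar M(x)\le8\,\mathrm{TV}_{u,J}(h)+2b\|h_J\|_1 . \tag{16}$$

The Haar coefficients at length $\ell$ satisfy

$$\sum_{|Q|=\ell}|\langle\varphi_Q,h\rangle|\le M(\ell/2)/\sqrt\ell\le\bar M(\ell)/\sqrt\ell .$$

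Put $r'=\min(r,\lfloor H\rfloor)$. Then

$$\sum_Q\tau_Q|\langle\varphi_Q,h\rangle|\le\sum_r\pi_r\sum_{\text{dyadic }\ell\le H}\sqrt{\log\frac{eH}\ell}\ \frac{\min(\ell,r')}{\sqrt\ell}\le C\sum_r\pi_r\sqrt{r'\log\frac{eH}{r'}} .$$

The last step holds because the inner terms decay geometrically on both sides of $r'$. Now apply (12) at $r'$, the monotonicity of $\phi_u$, and (16). ∎

## Appendix G. Proof of Lemma 5

Write $\rho=\rho_j$ and $\mu=\sqrt{x\rho}$. We keep the shortest edges until the budget $\mu$ is spent.

- If $\sum_{d\le x}dw_d<\mu$, put $D=x$ and $u_d=w_d$ for $d\le x$.
- Otherwise let $D$ be the first index with $\sum_{d\le D}dw_d\ge\mu$. Put $u_d=w_d$ for $d<D$ and $u_d=0$ for $d>D$. Choose $u_D\le w_D$ so that $\sum du_d=\mu$.

Fix an integer $1\le\ell\le H$. Put $Y=H/\ell\ge1$ and $\theta^2=\log(ep/(R\ell))$. Since $j^{3/2}\le2\cdot2^{j/2}$ for integers $j\ge1$,

$$H\le2^{-j/2}\frac{m}{17\Lambda}\le2^{-j/2}\frac pR .$$

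It follows that $a^2\ell<1$ and $\theta^2\ge\log(eY)+j/3$. By (11), $\theta^2\le\psi(\ell)\le\Lambda$.

If $\phi_u(\ell)\ge\phi(\ell)/2$, then (12) follows. Suppose not. Then $\sum_{d\ge D}w_d>\theta/(2\sqrt\ell)$. Let

$$D'=\lceil16\Lambda\ell/\theta^2\rceil\le17\Lambda\ell/\theta^2\le m .$$

By (11), $\sum_{d>D'}w_d\le\theta/(4\sqrt\ell)$. So the lags between $D$ and $D'$ carry total weight at least $\theta/(4\sqrt\ell)$. Monotonicity of $w$ and the definition of $\rho$ give

$$w_D\ge\frac{\theta^3}{68\Lambda\ell^{3/2}}\ge\frac1{11\rho\,\ell^{3/2}} . \tag{17}$$

If the budget was not spent, then $D=x$, and (17) gives

$$\phi_u(\ell)\ge w_D\,\ell x/2\ge Y\sqrt\ell/22 .$$

If it was spent, then $\phi_u(\ell)\ge\mu\min(1,\ell/D)$. For $D\le\ell$ this gives $\phi_u(\ell)^2\ge x\rho\ge\ell Y$. For $D>\ell$ we have $\mu\ge w_DD^2/4$, and (17) gives

$$\phi_u(\ell)^2\ge\mu w_D\ell^2/4\ge\ell\sqrt Y/44 .$$

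In each case (12) follows, because $\log(eY)\le\min(Y,2\sqrt Y)$. ∎

## Appendix H. Proofs of the corollaries

**Corollary 1.** The upper bound is Theorem 2 with $\lambda_S=0$. If $R\ge C\log p$, the lower bound is Theorem 1 with $\alpha^2=\sigma^2R/n$. If $R<C\log p$, apply Fano's inequality to the $p$ vectors $\alpha e_j$ with $\alpha^2=\sigma^2\log p/(10c_un)$. Their pairwise Kullback–Leibler divergences are at most $(\log p)/10$. So every estimator has squared error at least $\alpha^2/2$ with probability above $1/2$ on one of them.

**Corollary 2.** Put $m=\lfloor s/k\rfloor$. If $B>m$, the claim follows from $R\ge k\log(ep/k)$. Otherwise $\phi(\ell)=A+A'\ell$ for $\ell\ge B$, with $A,A'\ge0$. We have $A^2\le B\psi^*$ and $A'^2\le\psi^*/m$. At $\ell=\lceil\sqrt{Bm}\rceil$,

$$\psi(\ell)\le2\psi^*(B/\ell+\ell/m)\le6\psi^*\sqrt{B/m}.$$

Thus $N_\ell\ge c\sqrt{sk/B}$, which proves the lower bound.

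For the truncated cubic entries, $\psi(\ell)\asymp\min(1,B/\ell)$. Hence $N_\ell\asymp k$ for $\ell\le B$, and $N_\ell\asymp\min(s/\ell,k\ell/B)$ for $\ell>B$. Substituting in Definition 2 gives the matching order.

**The table in Section 2.2.2.** Summing (2) gives

$$\phi(\ell)\asymp\ \ \ell p^{1-\gamma/2}\ \ (\gamma<2),\qquad\ell^{2-\gamma/2}\ \ (2<\gamma<4),\qquad\log(e\ell)\ \ (\gamma=4),\qquad1\ \ (\gamma>4).$$

For $\gamma\le3$, $\psi$ is nondecreasing up to constants, so $R\asymp N_1\log(ep/N_1)$. For $\gamma>3$, let $\ell_0$ be the length at which the two terms defining $N_\ell$ are comparable. There $\ell_0N_{\ell_0}\asymp s$. Away from $\ell_0$, the count $N_\ell$ decays polynomially in the ratio of lengths, while the logarithm grows at most logarithmically. Hence $R\asymp N_{\ell_0}\log(ep/s)$. These two formulas give the entries.

**Corollary 3.** If $r_d\asymp d^{-3}$, then $\psi\asymp1$ and $N_\ell\asymp k$, so the ratio is bounded.

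Conversely, suppose the ratio is bounded. Fix $k=6$ and $s$, and let $p\to\infty$. Since $R\ge N_\ell\log(ep/s)$, we get $\limsup_pN_\ell\le K$ for a constant $K$ independent of $s$ and $\ell$.

If $\sum w_d=\infty$, then $\phi(\ell)/\phi(1)\to\ell$ and $N_1\to6\lfloor s/6\rfloor$. This is impossible for large $s$. So $\sum w_d<\infty$, and we may use (2) with $p=\infty$. Given $\ell$ and $m$, taking $s$ large shows that $6\psi(m)\le K\psi(\ell)$. Therefore $\phi(\ell)\asymp\sqrt\ell$.

The increments $T(\ell)=\phi(\ell)-\phi(\ell-1)=\sum_{d\ge\ell}w_d$ are nonincreasing. For a large fixed integer $A$, this gives

$$c\ell^{-1/2}\le\frac{\phi(A\ell)-\phi(\ell)}{A\ell}\le T(\ell)\le\frac{\phi(\ell)}\ell\le C\ell^{-1/2}.$$

Since $w$ is nonincreasing, we also have, after enlarging $A$,

$$cd^{-3/2}\le\frac{T(d)-T(Ad)}{Ad}\le w_d\le\frac{2T(\lceil d/2\rceil)}d\le Cd^{-3/2}.$$

Hence $r_d=w_d^2\asymp d^{-3}$.

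**Corollary 4.** A depth-first walk traverses each forest edge twice. So within components, $\beta^*$ changes value at most $2\|\Gamma\beta^*\|_0$ times along the new order. Thus $\beta^*\in\mathcal B(s,k)$ in the new coordinates. A signed permutation changes neither the eigenvalues nor the norms in Theorem 2. Apply that theorem with $w_d=d^{-3/2}$ and the original Laplacian. ∎
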